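\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\varepsilon}

\begin{document}
\title[Outliers and logistic quantile correlation tests]{The number of outliers behind a large quantile correlation statistic for the logistic family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F10, 62G30, 62F05}
\keywords{Correlation test, logistic distribution, Wasserstein distance, exact large deviations, big jumps.}

\begin{abstract}
We ask how many observations are responsible when a weighted quantile correlation test rejects a true logistic hypothesis by a wide margin. For the location statistic the answer is random. Above a critical level, the number of outliers has an explicit limit law that charges every positive integer, and we find the tail probability up to a factor $1+o(1)$. For the location-scale statistic at levels close to $1$ there is exactly one outlier.
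\end{abstract}
\maketitle

\section{Introduction}

The logistic distribution has distribution, density and quantile functions
\[
G(x)=\frac1{1+e^{-x}},\qquad g=G(1-G),\qquad \ell(t)=\ln\frac t{1-t}.
\]
Tests of fit based on the $L_2$ distance of quantile functions were developed by del Barrio, Cuesta-Albertos, Matr\'an and Rodr\'\i guez-Rodr\'\i guez \cite{BCMR}, and their weighted versions by de Wet \cite{W} and Cs\"org\H o \cite{Cs}. For the logistic location family de Wet arrived at the weight $w(t)=6t(1-t)$ and a statistic $W_n$. Balogh and Krauczi \cite{BK} carried this weight over to a location-scale statistic $V_n$, found its limit law and simulated both tests.

This weight and the logistic tail are exactly balanced. If the $k$ smallest of $n$ observations lie near $-x$, they carry weight about $3k^2/n^2$ and contribute about $3(kx/n)^2$ to $W_n$. The probability of this is roughly $e^{-kx}$. Both quantities depend on $kx$ only, so logarithmic asymptotics cannot tell one very distant outlier from many closer ones. Which of these occurs when the statistic is large?

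We show that for $W_n$ all of them do. Given $W_n>3a^2$, with $a$ above a critical value, the probability of exactly $k$ outliers is asymptotically proportional to
\be\label{q}
q_k(a)=\Big(\frac{k^k}{k!}\Big)^2e^{-k(1/2+a/3)},\qquad k=1,2,\dots
\ee
Estimating the scale destroys the balance, and a large $V_n$ comes with a single outlier.

Large deviations of related statistics were studied by Groeneboom and Shorack \cite{GS}, who treat the Anderson--Darling statistic and linear combinations of order statistics, by Inglot and Ledwina \cite{IL}, and by Duffy, Macci and Torrisi \cite{DMT}, who treat the sample quantile function. At a fixed level these results are logarithmic. For sums of independent variables, a single big jump is a classical mechanism \cite{N}, which also appears with light tails under constraints \cite{SEM}. Kerriou and M\"orters \cite{KM} showed that truncated sums use the least possible number of jumps. In those results the number of jumps is deterministic. We know of no earlier exact large deviation asymptotics or count of outliers for a quantile correlation statistic. Two of our tools have older sources. The reduction to independent exponential spacings resembles Rybicki's solution of the one-dimensional gravitating gas \cite{R}, and Lemma~\ref{chernoff} adapts the PAC-Bayesian method of \cite{CG,Z}.

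Section~\ref{sec:def} recalls the statistics and the limit law of $W_n$. In Section~\ref{sec:loc}, Theorem~\ref{thm:local} establishes \eqref{q} for samples close to $G$ in the Kolmogorov distance, where the threshold is exactly $a=9/2$. Theorem~\ref{thm:global} in Section~\ref{sec:crit} removes this restriction. Section~\ref{sec:ls} deals with $V_n$ in Theorem~\ref{thm:V}. Three technical lemmas are proved in the Appendix.

\section{The test statistics and their asymptotics}\label{sec:def}

By invariance we may take $X_1,\dots,X_n$ to be a sample from $G$. Let $X_{1,n}\le\dots\le X_{n,n}$ be its order statistics, $F_n$ its empirical distribution function and $Q_n$ its quantile function. Put
\[
d_n=\sup_x|F_n(x)-G(x)|,\qquad t_j=j/n,\qquad D_j=X_{j+1,n}-X_{j,n}.
\]
We call $X_i$ an \emph{outlier} if $|X_i|>\sqrt n$, and write $N_n$ for the number of outliers.

We work in the Hilbert space $L^2(w\,dt)$ modulo constants, with
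\[
\ip f{f'}=\int_0^1ff'w\,dt-\int_0^1fw\,dt\int_0^1f'w\,dt .
\]
With $u=Q_n-\ell$ and $\nu=\|\ell\|^2=\pi^2/3-2$, the two statistics are
\[
W_n=\|u\|^2,\qquad V_n=1-\frac{\ip{Q_n}\ell^2}{\nu\|Q_n\|^2}.
\]
Let $\chi_t$ be the indicator of $(t,1)$ and $b(t)=3t^2-2t^3$. Then $Q_n=\sum_jD_j\chi_{t_j}$, and
\[
\ip{\chi_s}{\chi_t}=b(s)(1-b(t))\quad(s\le t),\qquad \|\chi_t\|=t(1-t)\sqrt{3+4t(1-t)} .
\]

\begin{theorem*}[de Wet \cite{W}; see {\cite[Remarks 2 and 3]{BK}}]
The sequence $nW_n$ converges in distribution to $W=\sum_{j\ge2}6Z_j^2/(j(j+1))$, where the $Z_j$ are independent standard normal variables.
\end{theorem*}

In particular, for $a>1/3$,
\[
\Pi(a):=Ee^{W/(6a)}=\prod_{j\ge2}\Big(1-\frac2{aj(j+1)}\Big)^{-1/2}.
\]
We write $H(t)=-t\ln t-(1-t)\ln(1-t)$. Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and never depend on $n$. They do not depend on the index $k$ either, except where $k$ is held fixed.

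\section{Outliers for the location family}\label{sec:loc}

By Stirling's formula $q_k(a)\sim e^{-k(a/3-3/2)}/(2\pi k)$. Hence $\Sigma(a)=\sum_{k\ge1}q_k(a)$ is finite exactly when $a>9/2$.

\begin{theorem}\label{thm:local}
Let $\mathcal A_n=\{W_n>3a^2,\ d_n\le\delta\}$. If $a>9/2$, then the following hold for every sufficiently small $\delta>0$.
\begin{enumerate}
\item[(i)] $P(\mathcal A_n)\sim2\,\Pi(a)\Sigma(a)\,e^{-an}$.
\item[(ii)] $P(N_n=k\mid\mathcal A_n)\to q_k(a)/\Sigma(a)$ for every $k\ge1$.
\item[(iii)] Given $\mathcal A_n$ and $N_n=k$, the outliers have a common sign with probability tending to one, and their absolute values are $an/k+\ln n+O_P(1)$. The gaps between them converge in distribution to independent exponential variables with rates $j(k-j)/k$, $1\le j<k$.
\end{enumerate}
If $0<a\le9/2$, then $\liminf n^{-1}\ln P(\mathcal A_n)>-a$ for every $\delta>0$.
\end{theorem}

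\begin{rem}
For $a=6$ the limiting probabilities of one, two and three outliers are about $0.63$, $0.21$ and $0.09$.
\end{rem}

The proof splits the sample at the almost surely unique index $\kappa\in\{1,\dots,n-1\}$ that maximizes $\ip u{\chi_{t_j}}/(t_j(1-t_j))$. Reflection of the sample preserves $W_n$ and sends $\kappa$ to $n-\kappa$. It is therefore enough to study $\{\kappa=k\}$ for $k\le n/2$. Given such a $k$, put
\[
s=\frac kn,\qquad \xi=\frac{\chi_s}{\|\chi_s\|},\qquad \lambda=\frac s{\|\chi_s\|},\qquad M=\ip u\xi,\qquad T=n\lambda M .
\]
Elementary estimates give
\be\label{lam}
1+s/3\le\sqrt3\,\lambda\le\sqrt3,\qquad \lambda^{-2}=3-2s+O(s^2).
\ee
Let $m_-(f)$ and $m_+(f)$ be the $w$-weighted means of $f$ over $(0,s)$ and $(s,1)$. Then $\lambda\ip f\xi=s(m_+(f)-m_-(f))$, and the projection $f^\perp=f-\ip f\xi\xi$ subtracts these means on the two intervals. With $r=\|u^\perp\|$ we have $W_n=M^2+r^2$. On $\{\kappa=k\}$,
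\be\label{Mpos}
\|u\|^2-\sqrt\nu\,\|u\|\le\ip u{Q_n}\le2M^+\sum_jt_j(1-t_j)D_j\le\frac{2M^+}n\sum_i|X_i| .
\ee
In particular $M>0$ there whenever $W_n>\nu$.

Let $\ell_s(t)$ be $\ell(t/s)$ for $t<s$ and $\ell((t-s)/(1-s))$ for $t>s$. The difference $\ell_s-\ell$ equals $\ln\frac{1-t}{s-t}$ on the first interval and $\ln(1-s/t)$ on the second. Integration gives, for real $s\in(0,1/2]$,
\be\label{means}
\begin{gathered}
m_-(\ell)=\ln s-\tfrac12+O(s),\qquad m_-(\ell_s)=1+O(s),\\
m_+(\ell),\ m_+(\ell_s)=O(s),\qquad \|(\ell_s-\ell)^\perp\|^2=6s^2\ln(1/s)+O(s^2).
\end{gathered}
\ee

We next rescale the spacings. Let $A(t)=\lambda\ip\xi{\chi_t}$ and $\gamma=(1-2s)/(1-s)^2$. The following table evaluates $A$, defines $R$ and $p_0$, and evaluates $p:=R-A$.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|cccc}
&A&R&p_0&p/p_0\\ \hline
t\le s&\dfrac{s\,b(t)}{b(s)}&t&\dfrac{t(s-t)}s&1-\dfrac{2t}{3-2s}\\
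t\ge s&\dfrac{s(1-b(t))}{1-b(s)}&1-t-\gamma(1-t)^2&\dfrac{(t-s)(1-t)}{1-s}&1-\dfrac{2s(1-t)}{(1+2s)(1-s)}
\end{array}
\]
On both intervals $p\ge p_0/(1+2s)$ and $t(1-t)-(1-s)R=sp_0$. Consequently
\be\label{theta}
\frac{t(1-t)}{1-s}-A(t)\le\frac2{3\theta}\,p(t),\qquad\text{where}\quad\theta=\frac{2(1-s)}{3(1+2s^2)} .
\ee
For $j\ne k$ put $E_j=np(t_j)D_j$ and $h_j=\chi_{t_j}^\perp/p(t_j)$. Sums involving these quantities run over $j\ne k$. We have
\be\label{perp}
u^\perp=u_0+\frac1n\sum(E_j-1)h_j,\qquad\text{where}\quad u_0=\frac1n\sum h_j-\ell^\perp .
\ee

Three lemmas are needed, all with absolute constants.

\begin{lemma}\label{density}
Restricted to $\{\max|X_i|\le n^2\}$, the law of $(T,(E_j)_{j\ne k})$ has density at most
\[
Ck^2\exp\Big\{\frac{3k}2+Cks\ln\frac1s\Big\}\,e^{-T-\sum E_j}.
\]
\end{lemma}

\begin{lemma}\label{geometry}
We have
\[
\frac1n\sum\|h_j\|^2\le C\ln(2k),\qquad\|u_0\|^2\le Cs^2\ln\frac1s,\qquad\frac1n\sum\ip f{h_j}^2\le\Lambda\|f\|^2
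\]
for all $f$. Here $\Lambda\le C$, and one may take $\Lambda=2.3$ if $s$ is small enough.
\end{lemma}

\begin{lemma}\label{chernoff}
Let $\Xi$ be the supremum of
\[
\sum(E_j-1)\ip f{h_j}-\sum\ip f{h_j}^2-\frac n{20}\|f\|^2
\]
over all $f$ with $\max_j\ip f{h_j}\le2/3$. If the $E_j$ are replaced by independent standard exponential variables, then $Ee^\Xi\le(2k)^C$.
\end{lemma}

Their proofs are in the Appendix. Together they bound the tail uniformly in $k$, without any loss of order $\ln n$ in the exponent.

\begin{lemma}\label{upper}
\textup{(a)} For $a>9/2$ there are $s_0,c,C>0$, depending on $a$, such that for all $k\le s_0n$ and $L\ge0$,
\[
P\big(W_n>3a^2,\ \kappa=k,\ (an-T)^+\ge L\big)\le Ce^{-an-ck-L/100}.
\]
\textup{(b)} If $a$ is large enough, then $P(W_n>3a^2)\le n^Ce^{-an}$.
\end{lemma}

\begin{proof}
Suppose $W_n>3a^2$ and $\kappa=k\le n/2$. Then $M>0$, so only $L\le an$ matters. Thus the event $\max|X_i|>n^2$, of probability at most $2ne^{-n^2}$, can be ignored. By the definition of $\kappa$ and \eqref{theta},
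\[
\lambda\ip{u^\perp}{\chi_{t_j}}\le M\Big(\frac{t_j(1-t_j)}{1-s}-A(t_j)\Big)\le\frac{2M}{3\theta}\,p(t_j).
\]
Hence $f=\mu u^\perp$ is admissible in Lemma~\ref{chernoff} for $0\le\mu\le\theta\lambda/M$. Use \eqref{perp}, Lemma~\ref{geometry} and $\ip f{u_0}\le\|f\|^2/20+5\|u_0\|^2$. With $\Lambda'=\Lambda+1/10$ we get
\be\label{J}
\frac{T+\Xi}n+5\|u_0\|^2\ge J:=\lambda M+\mu r^2-\Lambda'\mu^2r^2 .
\ee
The choice $\mu=2\theta\lambda/(\|u\|+M)$ gives
\be\label{J2}
J\ge\lambda\|u\|+\lambda(\|u\|-M)\Big[2\theta\Big(1-\frac{2\theta\lambda\Lambda'}{\sqrt3\,a}\Big)-1\Big].
\ee
As $s\to0$ we have $\theta\to2/3$, $\lambda\to1/\sqrt3$ and $\Lambda'=12/5$. For $a=9/2$ the bracket tends to $7/405$. It therefore exceeds $1/100$ for $a>9/2$ and small $s$. By \eqref{lam} and Lemma~\ref{geometry},
\[
T\ge an+\frac{ak}3+\frac{(an-T)^+}{100}-Cks\ln\frac1s-\Xi .
\]
Since $\Xi$ depends on the $E_j$ only, we can integrate the density of Lemma~\ref{density} first in $T$ and then, by Lemma~\ref{chernoff}, in the $E_j$. The probability in (a) is at most
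\be\label{bound}
(2k)^C\exp\Big\{-an-\frac L{100}-k\Big(\frac a3-\frac32-Cs\ln\frac1s\Big)\Big\},
\ee
which proves (a).

For (b), suppose first that $s\le1/6$. Then $\theta\ge10/19$, so the bracket in \eqref{J2} is positive for large $a$. Thus \eqref{bound} holds with $L=0$, and is at most $n^Ce^{-an}$ for large $a$.

For $1/6\le s\le1/2$ take $\mu=\min(\theta\lambda/M,1/r)$ in \eqref{J}. Then $J+\Lambda'$ is at least the smaller of $\lambda((1-\theta)M+\theta\|u\|^2/M)$ and $\lambda M+r$. Both are at least $2\lambda\sqrt{\theta(1-\theta)}\,\|u\|$. On this range
\[
12\lambda^2\theta(1-\theta)=\frac{8(1+2s+6s^2)}{3(1-s)(3+4s-4s^2)(1+2s^2)^2}\ge\frac{8+16s+48s^2}{9+45s^2}>1 .
\]
So $T\ge n((1+c)a-C)-\Xi$ with absolute constants, and the same integration gives the bound $n^Ce^{-an}$ for large $a$. Summing over $k$ proves (b).
\end{proof}

The last lemma handles the levels $a\le9/2$.

\begin{lemma}\label{lower}
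For $0<a\le9/2$ and $\delta>0$ there is $a'>a$ such that
\[
\liminf n^{-1}\ln P(W_n>3a'^2,\ d_n\le\delta)>-a .
\]
\end{lemma}

\begin{proof}
Let $F=sG(\cdot+m/s)+(1-s)G$, with $s$ a small real number and $m\in[a/2,2a]$. Let $K$ be the relative entropy of $F$ with respect to $G$. It equals $s$ times that of the shifted component, minus the mutual information between an observation and its component. The first relative entropy is $m/s-2+O(e^{-c/s})$. The mutual information is $H(s)+O(e^{-c/s})$ by Fano's inequality. Hence
\[
K=m-s\ln(1/s)-3s+O(s^2),
\]
and by continuity we can choose $m$ so that $K=a-s^2$.

The quantile function $Q_F$ is the increasing rearrangement of $Q^*=\ell_s-(m/s)1_{(0,s)}$. Truncating both pieces of $Q^*$ at $-m/(2s)$ makes it increasing and changes it by $O(e^{-c/s})$ in $L^2(0,1)$. Rearrangement is an $L^2$ contraction, so $\|Q_F-Q^*\|=O(e^{-c/s})$. By \eqref{means}, $\lambda\ip{Q_F-\ell}\xi=a+3s/2+O(s^2)$. Now \eqref{lam} and \eqref{means} yield
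\be\label{mix}
\|Q_F-\ell\|^2=3a^2+a(9-2a)s+6s^2\ln(1/s)+O(s^2).
\ee
Fix $s<\delta$ so small that this exceeds $3a'^2$ for some $a'>a$. By the Glivenko--Cantelli theorem and Fatou's lemma, the event in the statement has probability tending to one under $F$. The law of large numbers for the log-likelihood ratio then bounds its probability under $G$ from below by $e^{-n(K+o(1))}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The last assertion follows from Lemma~\ref{lower}. Let $a>9/2$ and take $s_0$ from Lemma~\ref{upper}.

First we exclude $s_0n<\kappa\le n/2$. By Chernoff's bound, $\sum|X_i|\le Cn$ outside an event of probability $e^{-2an}$. Then $W_n>3a^2$ and \eqref{Mpos} force $M\ge c$. On the other hand, for $s>s_0$ and $0<\eta<1/2$,
\[
M\le C\int_0^1|u|w\,dt\le C\sup_{[\eta,1-\eta]}|u|+C\eta .
\]
This is less than $c$ on $\{d_n\le\delta\}$ if first $\eta$ and then $\delta$ are chosen small.

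Now fix $k$. Let $Y$ be an ordered logistic sample of size $n-k$. The density of our order statistics is $\frac{n!}{(n-k)!}\prod_{i\le k}g(x_i)$ times that of $Y$, on the set $x_1<\dots<x_k<Y_1$. For given $Y$, replace $x_1,\dots,x_k$ by the variables $z=T-an$ and $E_1,\dots,E_{k-1}$. The mean $m_+(u)$ depends on $Y$ only, and summation by parts gives
\be\label{sumx}
\sum_{i\le k}x_i=km_-(Q_n)-\sum_{j<k}E_j=km_+(u)+km_-(\ell)-T-\sum_{j<k}E_j .
\ee
Since $g(x)=e^x(1+e^x)^{-2}$, every event $\mathcal C$ determined by the order statistics satisfies
\be\label{exact}
P(\mathcal C)=c_ne^{-an}\int_{\mathbb R}e^{-z}\,E^*\Big[e^{km_+(u)}\prod_{i\le k}(1+e^{x_i})^{-2};\ x_k<Y_1,\ \mathcal C\Big]dz .
\ee
Under $E^*$ the variables $E_1,\dots,E_{k-1}$ are standard exponential, independent of each other and of $Y$. The constant is
\[
c_n=\frac{n!}{(n-k)!}\,\frac{e^{km_-(\ell)}}{k\prod_{j<k}np(t_j)}\longrightarrow\Big(\frac{k^k}{k!}\Big)^2e^{-k/2},
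\]
by \eqref{means} and $np(t_j)\to j(k-j)/k$.

We find the limit of the expectation for fixed $z$. Let $\tilde u=Q_Y-\ell$, where $Q_Y$ is the quantile function of $Y$. Since $G$ has finite variance, $\int_0^1\tilde u^2dt\to0$ in probability. For $t>s$ and $t'=(t-s)/(1-s)$ we have
\[
u(t)=\tilde u(t')+\ln(1-s/t),\qquad w(t)\,dt=\big((1-s)^3w(t')+O(s)\big)dt' .
\]
The interval $(0,s)$ contributes $O_P(n^{-2})$ to $r^2$. Together with \eqref{means} this gives $nr^2=n\|\tilde u\|^2+o_P(1)$ and $m_+(u)=o_P(1)$. By de Wet's theorem, $nr^2$ converges in distribution to $W$, independently of $E_1,\dots,E_{k-1}$. The factor $e^{km_+(u)}$ is bounded in $L^2$, because $|m_+(u)|\le C(1+n^{-1}\sum|Y_i|)$.

By \eqref{sumx}, $x_i=-an/k-\ln n+O_P(1)$. So the product in \eqref{exact} tends to one, and with probability tending to one $x_k<Y_1$, $N_n=k$ and $d_n\le\delta$. Moreover, uniformly in $t$,
\[
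\frac{\ip u{\chi_t}}{t(1-t)}=\frac M\lambda\,\frac{A(t)}{t(1-t)}+O(r),\qquad\frac M\lambda\to3a .
\]
The function $A(t)/(t(1-t))$ increases up to $s$ and then decreases. Its values at $t_{k-1},t_k,t_{k+1}$ tend to $(k-1)/k$, $1$ and $k/(k+1)$. Hence also $\kappa=k$ with probability tending to one. Finally, \eqref{lam} gives
\[
n(W_n-3a^2)=nr^2+6az-2a^2k+o(1).
\]

Apply dominated convergence to the part $z>-L$ of \eqref{exact}, bound the rest by Lemma~\ref{upper}(a), and let $L\to\infty$. We obtain
\begin{align*}
e^{an}P(\mathcal A_n,\kappa=k)&\to\Big(\frac{k^k}{k!}\Big)^2e^{-k/2}\int_{\mathbb R}e^{-z}P(W>2a^2k-6az)\,dz\\
&=q_k(a)\Pi(a).
\end{align*}
The same argument shows that, given this event, $z$ is tight, $N_n=k$ with probability tending to one, and $E_1,\dots,E_{k-1}$ are asymptotically independent standard exponentials. Lemma~\ref{upper}(a) with $L=0$ justifies summation over $k\le s_0n$, and reflection supplies the factor $2$. This proves (i)--(iii).
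\end{proof}

\section{The critical level}\label{sec:crit}

Without the condition $d_n\le\delta$, the outliers compete with deformations of the whole sample. The competition is decided at a single level.

\begin{theorem}\label{thm:global}
There is a constant $a_c$ with $9/2<a_c<\infty$ and the following properties. For $a>a_c$,
\[
P(W_n>3a^2)\sim2\,\Pi(a)\Sigma(a)\,e^{-an},
\]
and statements \textup{(ii)} and \textup{(iii)} of Theorem~\ref{thm:local} hold with $\mathcal A_n=\{W_n>3a^2\}$. For $0<a<a_c$,
\[
\limsup n^{-1}\ln P(W_n>3a^2)>-a .
\]
\end{theorem}

\begin{rem}
The formula thus fails strictly before the series $\Sigma(a)$ diverges. The reason is the term $6s^2\ln(1/s)$ in \eqref{mix}, which arises because the outliers shift the ranks of all other observations.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $S$ be the set of $a>0$ with $\limsup n^{-1}\ln P(W_n>3a^2)\le-a$, and let $a_c=\inf S$. Lemma~\ref{upper}(b) gives $a_c<\infty$. By Lemma~\ref{lower}, $S$ misses both $(0,9/2]$ and an interval $[9/2,a']$, so $a_c>9/2$. The assertion for $a<a_c$ holds by definition.

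Let $a>a_c$, choose $a_1\in S$ with $a_1<a$, and take $\delta$ as in Theorem~\ref{thm:local}. Consider the sets of ordered samples
\[
\mathcal B=\{W_n>3a^2,\ d_n>\delta\},\qquad\mathcal T=\{\|u\|\le n^{-1/4},\ d_n\le n^{-1/4}\}.
\]
We have $P(\mathcal T)\to1$, and it suffices to prove $P(\mathcal B)=o(e^{-an})$. Put $\vartheta=(a_1+n^{-1/4})/a$. For $x\in\mathcal B$ and $y\in\mathcal T$, the ordered sample $\vartheta x+(1-\vartheta)y$ has $W_n>3a_1^2$ by the triangle inequality.

There are at least $cn$ indices with $|y_i|\le C$ and $|x_i-y_i|\ge\delta$. Indeed, suppose that the empirical distribution function of $x$ exceeds $G(z)+\delta$ at some $z$, the other case being symmetric. Whenever $i/n-G(z)\in[\delta/3,2\delta/3]$, the value $y_i$ is bounded, $x_i\le z$ and $G(y_i)\ge G(z)+\delta/4$. Since $g\le1/4$, the claim follows.

The function $U=-\ln g$ has $U''=2g>0$. Therefore
\[
\vartheta U(x_i)+(1-\vartheta)U(y_i)-U(\vartheta x_i+(1-\vartheta)y_i)
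\]
is nonnegative and increases as $x_i$ moves away from $y_i$. It is at least $c$ for the indices just found. The density $\rho$ of the order statistics thus satisfies
\[
\rho(\vartheta x+(1-\vartheta)y)\ge e^{cn}\rho(x)^\vartheta\rho(y)^{1-\vartheta},\qquad x\in\mathcal B,\ y\in\mathcal T .
\]
By the Pr\'ekopa--Leindler inequality \cite{P}, such a pointwise bound passes to the integrals:
\[
P(W_n>3a_1^2)\ge e^{cn}P(\mathcal B)^\vartheta P(\mathcal T)^{1-\vartheta}.
\]
Hence $\limsup n^{-1}\ln P(\mathcal B)\le-(a_1+c)a/a_1<-a$.
\end{proof}

\section{Outliers for the location-scale family}\label{sec:ls}

A group of $k$ outliers at distance of order $n/k$ adds an amount of order $(k/n)\ln(n/k)$ to the covariance $\ip{Q_n}\ell$. When $V_n$ is close to $1$, this outweighs the number of ways to choose the group.

\begin{theorem}\label{thm:V}
There is $v_0<1$ such that for every $v\in(v_0,1)$,
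\[
P(N_n=1\mid V_n>v)=1-O(n^{-2}).
\]
More precisely, with this conditional probability one observation has absolute value in $[n/5,5n]$, and all others have absolute value at most $101\ln n$.
\end{theorem}

\begin{proof}
Put $\e=\sqrt{\nu(1-v)}$. Since $\ip{Q_n}\ell\ge0$, we condition on
\[
\mathcal E=\{\ip{Q_n}\ell<\e\|Q_n\|\}.
\]
For large $n$ this open set contains the samples with $Q_n=\chi_{1/n}$, so $P(\mathcal E)>0$. In this proof $c$ and $C$ are absolute, and $\e$ is small.

Let $X^*=X_{\lceil n/2\rceil,n}$, and let $y_1\ge\dots\ge y_n$ be the distances of the observations from $X^*$. For $y>0$ let $F_\pm(y)\le1/2$ be the proportion of observations with $\pm(X_i-X^*)>y$. By Fubini's theorem,
\be\label{layer}
\begin{aligned}
\ip{Q_n}\ell&=\sum_\pm\int_0^\infty\Gamma(F_\pm)\,dy,\\
\|Q_n\|^2&=\sum_\pm\int_0^\infty2y\,b(F_\pm)\,dy-\Big(\int_0^\infty[b(F_+)-b(F_-)]\,dy\Big)^2 .
\end{aligned}
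\ee
Here $\Gamma(t)=\int_0^t|\ell|w$ is increasing, convex near $0$, and asymptotic to $3t^2\ln(1/t)$ at $0$.

\emph{Step 1: the scale of the sample.} The event $\mathcal E$ is invariant under dilations. Halving all observations has Jacobian $2^{-n}$ and multiplies the density by at least $4^{-n}e^{\sum|X_i|/2}$. Doubling all distances from $X^*$ has Jacobian $2^{n-1}$ and multiplies the density by at least $e^{-\sum y_j}$. As $e^{5/2}>8$ and $e^{1/2}<2$, the event
\[
\mathcal E'=\mathcal E\cap\Big\{\sum|X_i|\le5n,\ \sum y_j\ge n/2\Big\}
\]
satisfies $P(\mathcal E'\mid\mathcal E)=1-O(e^{-cn})$.

On $\mathcal E'$ we have $|X^*|\le10$, $\sum y_j\le5n$ and $\|Q_n\|\le\sqrt3\sum y_j/n<9$. By \eqref{layer}, $y_j\Gamma(j/2n)\le9\e$, so $y_j\le C\e(n/j)^2$. In particular at most $C\sqrt\e\,n$ distances exceed $1$.

Let $k$ be the largest index with $y_k>100\ln(en/k)$, or $0$ if there is none. Then $s=k/n\le C\sqrt\e$, $\sum_{j>k}y_j^2\le Cn$, and
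\[
\frac1n\sum_{j>k}y_j\le\int_0^1\min\{100\ln(e/t),\,C\e t^{-2}\}\,dt\le\frac14 .
\]
Hence $\mu=n^{-1}\sum_{j\le k}y_j$ lies in $[1/4,5]$, and $k\ge1$. The theorem follows once we show that $k\ge2$ has conditional probability $O(n^{-2})$.

\emph{Step 2: merging the outliers.} Let $k\ge2$ and $\eta=s\ln(e/s)$. Keep every observation on its side of $X^*$, and replace the $k$ largest distances by
\[
y_j'=y_j-\lfloor y_j\rfloor\quad(2\le j\le k),\qquad y_1'=y_1+\sum_{j=2}^k\lfloor y_j\rfloor-4n\eta .
\]
Step 3 shows that the new sample belongs to $\mathcal E$. Since $-\ln g(x)=|x-X^*|+O(1)$, its density is larger by a factor of at least $e^{4n\eta-Ck}$.

The change is a translation of $\mathbb R^n$. It is determined by the $k$ labels, the label of the farthest point, the sides and the integer parts. So at most $k2^k\binom nk\binom{5n+k}k\le e^{2n\eta+Ck}$ translations occur. The part of $\mathcal E'$ with a given $k$ therefore has probability at most
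\[
e^{-2n\eta+Ck}P(\mathcal E)\le(k/n)^kP(\mathcal E).
\]
The sum of $(k/n)^k$ over $2\le k\le C\sqrt\e\,n$ is $O(n^{-2})$, as required.

\emph{Step 3: the new sample is in $\mathcal E$.} Let $Q'$ be its quantile function. Write $F_\pm=\alpha_\pm+\beta_\pm$, where $\beta_\pm\le s$ counts the $k$ farthest points, and let $\beta_\pm'$ count them after the move. Let $B_0\ge0$ be the value of $\|Q_n\|^2$ in \eqref{layer} with $\alpha_\pm$ in place of $F_\pm$. For $\alpha,\beta\ge0$ with $\alpha+\beta\le1/2$,
\[
b(\beta)\le b(\alpha+\beta)-b(\alpha)\le6\alpha\beta+3\beta^2 .
\]
We also have $\int(1+y)\alpha_\pm dy\le C$ and $y_1'/n\ge\mu-4\eta-s$. It follows that
\[
\|Q_n\|^2\le B_0+3\mu^2-3\Delta+Cs,\qquad\|Q'\|^2\ge B_0+3\mu^2-24\mu\eta-Cs,
\]
where, with $\beta=\beta_++\beta_-$,
\[
\Delta=\mu^2-\sum_\pm\int2y\beta_\pm^2\,dy=\sum_\pm\iint\big[\beta_\pm(y)\beta(z)-\min\{\beta_\pm(y),\beta_\pm(z)\}^2\big]dy\,dz .
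\]
The last integrand is nonnegative. In particular $\|Q'\|\ge c$ and $\|Q_n\|-\|Q'\|\le C\eta$.

For $y<1$ we have $\beta'_\pm\le\beta_\pm$. For $y\ge1$ all proportions lie in the range where $\Gamma$ is convex, and $\beta'_\pm>\beta_\pm$ is possible only where $\alpha_\pm=0$. Thus $\Gamma(\alpha_\pm+\beta_\pm)-\Gamma(\alpha_\pm+\beta_\pm')\ge\Gamma(\beta_\pm)-\Gamma(\beta_\pm')$ there. Since $y_1'\le n\int_1^\infty\beta\,dy$, we get
\be\label{cov}
\ip{Q_n}\ell-\ip{Q'}\ell\ge\sum_\pm\int_1^\infty\big[\Gamma(\beta_\pm)-n\beta_\pm\Gamma(1/n)\big]dy .
\ee
This integrand is nonnegative too, by convexity.

Put $\mu_1=\sum_\pm\int\beta_\pm1\{\beta_\pm\le s/2\}\,dy$, and suppose first that $\mu_1\ge\mu/2$. Restrict the integral for $\Delta$ to $\beta_\pm(y)\le s/2$ and $z<y_k$, where $\beta(z)=s$. This gives $\Delta\ge\mu_1sy_k/2\ge25\mu\eta$. As $\eta/s$ is large, $\|Q'\|\ge\|Q_n\|$. By \eqref{cov} the new sample is in $\mathcal E$.

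Suppose next that $\mu_1<\mu/2$. Where $\beta_\pm>s/2$ we have $\beta_\pm\ge2/n$, so the integrand in \eqref{cov} is at least $\Gamma(\beta_\pm)-2\Gamma(\beta_\pm/2)\ge c\eta\beta_\pm$. The right side of \eqref{cov} is then at least $c\eta(\mu/2-s)$, and $\mu/2-s\ge1/10$. For small $\e$ we conclude that
\[
\ip{Q'}\ell<\e\|Q_n\|-c\eta\le\e\|Q'\|+(C\e-c)\eta\le\e\|Q'\| .\qedhere
\]
\end{proof}

In summary, the two tests use the same weight, but their extreme rejections have different causes: a cluster of random size for $W_n$, and a single outlier for $V_n$. We have not determined the numerical values of $a_c$ and $v_0$, nor the behaviour at $a=a_c$. The levels considered lie far beyond the critical values tabulated in \cite{BK}.

\appendix
\section{Proof of Lemma~\ref{density}}

Define $\tau_i$ by $1-2\tau_i=n(R(t_i)-R(t_{i-1}))$. Then $\tau_i=0$ for $i\le k$, and $\tau_i=1-\gamma(1-(i-\frac12)/n)\in[0,1]$ for $i>k$. Write
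\[
g(x)=e^{(1-2\tau_i)x}\pi_i(x),\qquad\pi_i=G^{2\tau_i}(1-G)^{2-2\tau_i}\le e^{-2H(\tau_i)} .
\]
For an ordered sample $x$, summation by parts and $R=p+A$ give
\[
\sum_i(1-2\tau_i)x_i=-n\sum_{j=1}^{n-1}R(t_j)D_j=-T-\sum E_j-n\lambda\ip\ell\xi .
\]

We claim that, with the spacings fixed,
\[
\int_{-n^2}^{n^2}\prod_i\pi_i(x_i)\,dx_1\le Ck^3n^{-1/2}e^{-2\sum H(\tau_i)} .
\]
This is immediate for $s>1/4$. For $s\le1/4$ there are $m\ge n/5$ indices with $\tau_i\in[1/2,7/9]$. For each of them, Stirling's formula for the beta function gives
\[
\int_{\mathbb R}\pi_i^m\,dx=\mathrm B(2m\tau_i,2m(1-\tau_i))\le Cm^{-1/2}e^{-2mH(\tau_i)} .
\]
H\"older's inequality for these $m$ factors proves the claim.

Since $\partial T/\partial D_k=k$, the required density is at most $e^{-T-\sum E_j}$ times
\[
Ck^2\,\frac{n!\,n^{-1/2}}{\prod_{j\ne k}np(t_j)}\exp\Big\{-2\sum H(\tau_i)-n\lambda\ip\ell\xi\Big\}.
\]
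The product $\prod_{i<m}i(m-i)/m=(m!)^2/m^{m+1}$ is of exact order $m^me^{-2m}$. Taking $m=k$ and $m=n-k$, we find
\[
\ln\frac{n!\,n^{-1/2}}{\prod_{j\ne k}np_0(t_j)}=n+nH(s)+O(1)\le n+k\ln\frac1s+k+O(1).
\]
The table in Section~\ref{sec:loc} gives $\sum_{j\ne k}\ln(p_0/p)(t_j)\le k+Cks$. By the concavity of $H$ and $\gamma\le1$,
\[
2\sum H(\tau_i)\ge2n\int_{s/(1-s)}^1H(t)\,dt\ge n-Cks\ln\frac1s .
\]
Finally $n\lambda\ip\ell\xi=k\ln(1/s)+k/2+O(ks)$ by \eqref{means}. These four estimates prove the lemma. \qed

\section{Proof of Lemma~\ref{geometry}}

Let $I_j$ be the interval between $t_j$ and a nearest point of $\{0,s,1\}$. Then $p(t_j)\ge|I_j|/4$, $\chi_{t_j}^\perp=\pm1_{I_j}^\perp$, and $w\le6(s+|I_j|)$ on $I_j$. Hence $\|h_j\|^2\le C(1+s/|I_j|)$ and
\[
\frac1n\sum\|h_j\|^2\le C(1+s\ln n)\le C\ln(2k).
\]

For the second bound, consider either of the intervals $(0,s)$ and $(s,1)$. It consists of $m$ cells of length $1/n$, which we number starting from the endpoint other than $s$. Between cells $i$ and $i+1$, the step function $n^{-1}\sum\chi_{t_j}/p(t_j)$ has a jump of size
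\[
\frac m{i(m-i)}\big(1+O(si/m)\big)=\frac1i+\frac1{m-i}+\frac{O(s)}{m-i}.
\]
The last terms add up to a function bounded by $Cs(1+|\ell_s|)$, of norm $O(s)$. Put $i^*=\min(i,m+1-i)$. Comparing harmonic sums with logarithms, we see that the first two terms add up to a constant plus $\ell_s$, with a root mean square error $O(1/i^*)$ on cell $i$. On that cell $w\le6(s+i^*/n)$. The squared norm of the error is therefore at most
\[
C\Big(\frac sn+\frac{\ln n}{n^2}\Big)\le Cs^2\ln\frac1s .
\]
The projection removes the constants, and \eqref{means} gives the bound on $u_0$.

For the third bound, represent $f^\perp$ with weighted mean zero. Then $|\ip f{h_j}|$ is at most four times the average of $|f^\perp|w$ over $I_j$. We use Hardy's inequality $\sum_i(i^{-1}\sum_{l\le i}z_l)^2\le4\sum_iz_i^2$, applied to the cell averages on each half of the two intervals. It gives
\[
\frac1n\sum\ip f{h_j}^2\le C\int_0^1(f^\perp w)^2dt\le C\|f\|^2 .
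\]

Now let $s$ be small. The indices with $t_j\le\sqrt s$ involve only the interval $(0,\sqrt s)$, so they contribute at most $C\sqrt s\,\|f\|^2$. For the other indices $p(t_j)=(1+O(\sqrt s))t_j(1-t_j)$, whence $\|h_j\|\le2+O(\sqrt s)$. All $\ip{h_i}{h_j}$ are nonnegative, because increasing functions are positively correlated on each of the two intervals. The largest eigenvalue of the matrix $(n^{-1}\ip{h_i}{h_j})_{t_i,t_j>\sqrt s}$ is thus at most its largest row sum. Each row sum is at most
\[
\ip{h_j}{\ell^\perp+u_0}\le2\sqrt\nu+O(\sqrt s).
\]
Since $2\sqrt\nu<2.28$, we may take $\Lambda=2.3$. \qed

\section{Proof of Lemma~\ref{chernoff}}

We may restrict $f$ to the span of the $h_j$. Let $\zeta$ be a centred Gaussian vector in this span, with covariance $10/n$ times the identity, independent of the $E_j$. Put
\[
\Psi(f)=\sum(E_j-1)\ip f{h_j}-\sum\ip f{h_j}^2,\qquad Y=E_\zeta\big[e^{\Psi(\zeta)};\ \max_j\ip\zeta{h_j}\le0.68\big].
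\]
The function $(-x-\ln(1-x))/x^2=\int_0^1y(1-xy)^{-1}dy$ is increasing, and is less than $1$ at $x=0.68$. Hence $Ee^{x(E_j-1)}\le e^{x^2}$ for $x\le0.68$, and $EY\le1$.

Let $\Omega=\{\max_j|\ip\zeta{h_j}|\le0.01\}$. For admissible $f$, translating $\zeta$ by $f$ gives
\[
Y\ge E_\zeta\Big[\exp\Big\{\Psi(f+\zeta)-\frac n{20}\|f\|^2-\frac n{10}\ip f\zeta\Big\};\ \Omega\Big].
\]
Apply Jensen's inequality conditionally on $\Omega$. The terms linear in $\zeta$ vanish by symmetry. Taking the supremum over $f$, we obtain
\[
\ln Y\ge\Xi+\ln P(\Omega)-\sum E\big[\ip\zeta{h_j}^2\mid\Omega\big].
\]

\v Sid\'ak's inequality \cite{S} states that, under a centred Gaussian law, a symmetric slab is positively correlated with any finite intersection of symmetric slabs. With $\sigma_j^2=10\|h_j\|^2/n$, it gives $E[\ip\zeta{h_j}^2\mid\Omega]\le\sigma_j^2$ and
\[
-\ln P(\Omega)\le-\sum\ln P(\sigma_j|Z|\le0.01)\le C\sum\sigma_j^2,
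\]
where $Z$ is standard normal. By Lemma~\ref{geometry}, $\sum\sigma_j^2\le C\ln(2k)$. Thus $e^\Xi\le(2k)^CY$, and the lemma follows. \qed

\end{document}
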